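# The L₂ kernel classifier on a manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**—The L₂ kernel classifier of Kim and Scott fits a Gaussian kernel expansion to a difference of densities. Its quadratic program still makes sense when the patterns have no density, and we ask what it learns then. On a submanifold of codimension $c$, it inflates the difference of densities by $2^{c/2}$ and soft-thresholds the result. If the classes overlap little, all nonzero weights retreat to two level sets, and other points take the label of the nearer set. For balanced classes with Bayes error $L^*$, the worst-case limiting error is exactly $\max\{L^*,\,1-L^*-2^{-c/2}\}$. Consistency is thus guaranteed only for hard problems, and three constant features can make the rule worse than guessing on a separable one. Tuning the bandwidth does not improve this worst case. Exactly one value of the regularization parameter restores consistency. It can be computed without validation, and it yields the minimax exponent of the intrinsic dimension for Hölder problems.

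**Index Terms**—kernel classifiers, integrated squared error, intrinsic dimension, Cover–Hart inequality, consistency

## 1 Introduction

A kernel classifier labels a pattern $x\in\mathbb R^d$ by the sign of a weighted sum of kernels placed at the training points. Kim and Scott [1] choose the weights to minimize an estimate of the integrated squared error (ISE) between this sum and the difference of densities (DOD). They prove consistency for smooth densities on $\mathbb R^d$, but report poor results above about fifteen dimensions. They attribute this to a factor $2^{d/2}$ between the normalizing constants of the two kernels in their quadratic program (QP). To offset it, they cross-validate a parameter $\eta\in[1,2^{d/2}]$.

That factor does no harm in their consistency theorem, which holds for every $d$. The theorem does not apply, however, once a feature is categorical, constant, or a function of the others. The ISE is then undefined, yet the QP runs as before. What classifier does it converge to?

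We answer this question for patterns on an $m$-dimensional submanifold. Of the $d$ factors $\sqrt2$, exactly $m$ cancel. The others make the QP aim at an inflated DOD, although it has only one unit of weight per class to spend. Overlapping classes have a small DOD, so the weight may suffice. Well separated classes exhaust it, and whole regions are left with no nonzero weight. We identify the labels given to those regions, find the exact worst-case error for every prior and Bayes error, and determine the correct $\eta$.

### 1.1 Related work

ISE-weighted density estimates originate in [2], [3]. The guarantees for such methods in [1], [4], [5] assume a density on $\mathbb R^d$. Least-squares bandwidth selection is known to degenerate on heavily tied data [6], but that concerns uniform weights. For other kernel methods, low intrinsic dimension is an advantage: Parzen estimates [7], [8] and Gaussian SVMs [9] converge at intrinsic rates.

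The closest result is due to Vandermeulen and Scott [10]. They deliberately multiply a Parzen estimate by $\beta>1$, project it onto weighted kernel estimates, and prove norm convergence to $(\beta f-a)^+$ for a density $f$ on $\mathbb R^d$. A truncated density also appears as the limit of the one-class SVM [11]. Our Theorem 1 is a signed counterpart of [10] in which the geometry causes the inflation. Norm convergence does not determine a sign where the limit vanishes. For that we must exclude every weight there, however small, which is our main technical step.

The error bound is modelled on the nearest neighbor bound of Cover and Hart [12]. The proofs borrow the scheme of Γ-convergence, Wiener's argument on the density of translates, and conjugation by exponential weights as in [13]. Our estimate of the codimension is a version of the correlation dimension [14], [15].

### 1.2 Organization

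Section 2 rewrites the QP on a submanifold. Section 3 finds its limit and bounds the error. Section 4 describes the limiting rule geometrically and shows that the bound is sharp. Section 5 treats the choice of bandwidth and of $\eta$, and Section 6 concludes. The longer proofs are in the appendices.

## 2 L₂ kernel classification on a submanifold

### 2.1 The quadratic program

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. with class probabilities $p\in(0,1)$ and $q=1-p$, and put $\gamma=q/p$. The classes have index sets $I_\pm$, sizes $N_\pm$, distributions $P_\pm$ and empirical distributions $P_{n,\pm}$. Let $\gamma_n$ be either $\gamma$ or $N_-/N_+$, and recode the negative label as $-\gamma_n$. With $k_s(x)=(2\pi s^2)^{-d/2}e^{-|x|^2/2s^2}$, the classifier predicts the positive class when
$$\widehat D(x)=\sum_i\widehat\alpha_iY_ik_\sigma(x-X_i)\ge0 .$$
Its error probability given the sample is $L_n$. Here $\widehat\alpha$ is any minimizer of
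$$\frac12\sum_{i,j}\alpha_i\alpha_jY_iY_jk_\rho(X_i-X_j)-\frac1\eta\sum_i\alpha_iY_i\widehat h_i \tag{1}$$
over nonnegative weights that sum to one in each class. The number $\widehat h_i$ is the average of $k_\tau(X_i-X_j)$ over $j\in I_+\setminus\{i\}$, minus $\gamma_n$ times its average over $I_-\setminus\{i\}$.

The bandwidths are $\tau^2=\sigma^2+2\lambda^2$ and $\rho^2=2\sigma^2+2\lambda^2$. We fix $\eta>0$ and $\lambda/\sigma\ge0$, and put $\theta=\rho/\tau$. This covers the variants in [1, Secs. 5.1 and 5.5]. The *basic classifier* has $\lambda=0$, $\eta=1$ and $\theta=\sqrt2$.

### 2.2 The gain

We assume the following unless stated otherwise.

**(M)** $M\subset\mathbb R^d$ is an embedded $C^1$ submanifold without boundary, of dimension $0\le m\le d$. The $P_\pm$ have continuous, compactly supported densities $f_\pm$ with respect to its volume. The sets $O_\pm=\{f_\pm>0\}$ differ from their closures $S_\pm$ by null sets.

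**(B)** $s_n\le\sigma\to0$, where $s_n>0$ is deterministic and $ns_n^m/\log n\to\infty$. The bandwidth $\sigma$ may depend on the data.

The manifold may be disconnected, so categorical features are allowed. For $m=0$, volume is counting measure. Put $S=S_+\cup S_-$ and $D=f_+-\gamma f_-$. Integrals with no measure shown are against volume, $\|\cdot\|_2$ is the $L^2(M)$ norm, and a function on $M$ is identified with the measure having that density. Positive and negative parts are written $v^\pm$, and $c,C$ denote positive constants from here on.

Define on $\mathbb R^d$
$$\phi_s(x)=(2\pi s^2)^{-m/2}e^{-|x|^2/2s^2},\qquad \|\nu\|^2=\iint\phi_\rho(x-y)\,d\nu(x)\,d\nu(y).$$
The latter is a Hilbert norm on finite signed measures. Weights $\alpha$ define $\mu_\pm=\sum_{I_\pm}\alpha_i|Y_i|\delta_{X_i}$ and $\mu=\mu_+-\mu_-$. Multiplying (1) by $(2\pi\rho^2)^{(d-m)/2}$ gives
$$J_n=\tfrac12\|\mu\|^2-\kappa\sum_i\alpha_iY_ih_i,\qquad \kappa=\frac{\theta^{\,d-m}}{\eta},\tag{2}$$
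where $h_i$ is $\widehat h_i$ with $\phi_\tau$ in place of $k_\tau$. We call $\kappa$ the *gain*. The basic classifier has $\kappa=2^{(d-m)/2}$.

## 3 Statistical performance analysis

### 3.1 Convergence of kernel averages

*Lemma 1:* (i) We have $\mathrm{vol}(S\cap B(x,r))\le Cr^m$ for all balls, and $\phi_s*1_S\le C$ on $\mathbb R^d$ for all $s$. If $v\in C_c(M)$, then $\phi_s*v\to v$ uniformly on compact subsets of $M$ as $s\to0$.

Moreover, the following hold with probability one.

(ii) $\sup_{s\ge s_n}\sup_{\mathbb R^d}|\phi_s*(P_{n,\pm}-P_\pm)|\to0$.

(iii) Let $v_\pm\in C_c(O_\pm)$ be any nonnegative functions with integrals $1$ and $\gamma$. The feasible weights proportional in each class to $(v_\pm/f_\pm)(X_i)$ give measures $\mu^0_\pm\le CP_{n,\pm}$. These satisfy $\mu^0_\pm\to v_\pm$ weakly and $\phi_\rho*\mu^0_\pm\to v_\pm$ uniformly on $S$.

The proof is in Appendix A. Leaving one point out changes a kernel average by $O(1/(n\sigma^m))$. Hence $\max_i|h_i-D(X_i)|\to0$, and uniformly over feasible weights
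$$J_n=\tfrac12\|\mu\|^2-\kappa\int D\,d\mu+o(1).\tag{3}$$

### 3.2 Limit of the estimate

The limit will be
$$u=(\kappa D-a)^+1_{S_+}-(b-\kappa D)^+1_{S_-},\tag{4}$$
where $b\le a$ and, for some $z\ge0$,
$$\int u^+=1-z,\qquad\int u^-=\gamma-z,\qquad z(a-b)=0.\tag{5}$$
The number $z$ is the weight that cancels between the classes.

Such thresholds exist. Solve $\int_{S_+}(\kappa D-a_0)^+=1$ and $\int_{S_-}(b_0-\kappa D)^+=\gamma$. If $b_0\le a_0$, use these values. Otherwise the intermediate value theorem gives $a=b\in[a_0,b_0]$ with $\int u=1-\gamma$.

*Theorem 1:* Suppose $\kappa\ge1$ or $L^*>0$. Then (4) and (5) determine $u$ a.e. Almost surely, $\widehat\mu\to u$ weakly, $\|\widehat\mu\|\to\|u\|_2$, and
$$(2\pi\sigma^2)^{(d-m)/2}\,\widehat D\to u\quad\text{in }L^1(S).$$

The proof is in Appendix B.

### 3.3 Probability of error

*Theorem 2:* Let $\kappa\ge1$ and $t=1-1/\kappa$. Almost surely,
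$$\limsup_n L_n\le L^*+\max\{\,t|p-q|,\ t-2L^*\}.\tag{6}$$

*Proof:* The excess error is $p\int|D|$ over the set where the prediction disagrees with the sign of $D$. By Theorem 1, its upper limit is at most $E_++E_-$, where
$$E_+=p\int_{u\le0}D^+,\qquad E_-=p\int_{u\ge0}D^-.$$
Note that $p\int D^+=p-L^*$ and $p\int D^-=q-L^*$.

If $a\le0$, then $E_+=0$. If $a>0$, then $u^+\le\kappa D^+$, so
$$E_+\le p\int(D^+-u^+/\kappa)=tp-L^*+pz/\kappa .$$
Likewise $E_-=0$ if $b\ge0$, and $E_-\le tq-L^*+pz/\kappa$ otherwise.

When $z=0$, the sum is at most $(tp-L^*)^++(tq-L^*)^+$, which is at most the maximum in (6). When $z>0$, we have $a=b$. If $a=b>0$, then $E_-=0$, and integrating $u^-\ge\kappa D^-$ gives $pz/\kappa\le L^*-tq$. Thus $E_+\le t(p-q)$. The case $a=b<0$ is symmetric, and $a=b=0$ gives $E_\pm=0$. □

For the basic classifier and $p=1/2$, the bound is $\max\{L^*,1-L^*-2^{-(d-m)/2}\}$. The rule is therefore consistent whenever $L^*\ge\frac12(1-2^{-(d-m)/2})$. Section 4.3 shows that this threshold is exact.

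### 3.4 Consequence for density estimation

Deleting the negative class in Appendix B gives the following result for the estimator of [2], [3], in the leave-one-out form of [1].

*Corollary 1:* For a sample from one density $f$ satisfying (M), the ISE-weighted estimate converges weakly, almost surely, to $(2^{(d-m)/2}f-a)^+$, where $a\ge0$ makes the integral one. If $m<d$, this limit equals $f$ only when $f$ is constant on $\{f>0\}$.

## 4 Geometric interpretation

### 4.1 The nearest core rule

If $b<a$, then $u$ vanishes wherever $b\le\kappa D\le a$, and this region can carry most of the probability. Define the *cores*
$$U_+=\{x\in S_+:\kappa D(x)\ge a\},\qquad U_-=\{x\in S_-:\kappa D(x)\le b\}.$$

*Theorem 3:* In the setting of Theorem 1, suppose $b<a$ and $U_\pm\subset O_\pm$. Then, almost surely,
$$\max\{\mathrm{dist}(X_i,U_\pm):i\in I_\pm,\ \widehat\alpha_i>0\}\to0 .$$
Every $x\in\mathbb R^d$ with $\mathrm{dist}(x,\{u>0\})<\mathrm{dist}(x,U_-)$ is eventually labelled positive. Every $x$ with $\mathrm{dist}(x,\{u<0\})<\mathrm{dist}(x,U_+)$ is eventually labelled negative.

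The proof is in Appendix C. When $U_\pm$ is the closure of $\{\pm u>0\}$, the limit is the nearest neighbor rule with the two cores as its training set. Distance is measured in $\mathbb R^d$, and the labels of nearby training points outside the cores play no role.

The hypotheses hold whenever $L^*<t\min(p,q)$, since this is equivalent to $b_0<0<a_0$. For balanced classes there are thus just two regimes. Either $L^*\ge t/2$ and $u=\kappa D$, or Theorem 3 applies.

### 4.2 An example

Let $T(x)=(1-|x|)^+$ on the line, $p=1/2$, and
$$f_+(x)=\tfrac34T(x-2)+\tfrac14T(x+6),\qquad f_-(x)=f_+(-x).$$
Then $L^*=0$. Append $j$ constant features and run the basic classifier, so that $\kappa=2^{j/2}$. Since $\int(f_+-\frac14)^+=\frac13$, each light cluster contains part of a core if $\kappa<3$ and misses the cores if $\kappa>3$. In the latter case it lies nearer the core of the wrong class. By Theorems 2 and 3,
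$$L_n\to0\quad(j\le3),\qquad L_n\to\tfrac14\quad(j\ge4).$$

Now give each heavy cluster any mass $\omega\in(1/\kappa,1)$ and make it narrow enough. The same argument gives $L_n\to1-\omega$. One constant feature can therefore raise the limiting error from $0$ to 29%, and three can raise it to 64%.

### 4.3 Worst-case distributions

*Theorem 4:* Let $m<d$, $\kappa\ge1$, $p\in(0,1)$, $0\le L^*\le\min(p,q)$ and $\epsilon>0$. There is a distribution satisfying (M), with this prior and Bayes error, for which $\liminf L_n$ is almost surely within $\epsilon$ of the bound (6).

*Proof:* We may assume that $p\ge q$ and that the bound exceeds $L^*$. A *cell* is a finite union of disjoint $m$-spheres, or a finite set if $m=0$. Any ball contains cells of every positive integer volume. We use densities that are constant on cells, list the joint probabilities of the two labels on each, and omit cells of probability zero. The cells $A_\pm$ have volume one and carry all unlisted mass of the class $\pm$. The other cells have volume $V$. We choose $\delta$ small and then $V$ large.

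Suppose $L^*\le tq$. Use the cells
$$B_+:\big((1-\delta)(tp-L^*),\,0\big),\qquad B_-:\big(0,\,(1-\delta)(tq-L^*)\big),\qquad Z:(L^*,L^*).$$
Then (5) holds with $z=0$, $a=\kappa\delta(tp-L^*)/p>0$ and $b=-\kappa\delta(tq-L^*)/p$, and $\{\pm u>0\}=A_\pm$. Place $B_\pm$ next to $A_\mp$ and far from the other cells. By Theorem 3 both $B$ cells are eventually misclassified, at an excess cost of $(1-\delta)(t-2L^*)$.

Suppose $L^*>tq$. Use a single further cell $B:(L^*+t(p-q)-\delta,\,L^*)$, and take $a=b=(\kappa-1)(1-\gamma)/\mathrm{vol}(S)$. Then $u=\kappa D-a$ on $S$ and $\int u=1-\gamma$. As $V\to\infty$,
$$p\int_Bu\to-\kappa\delta,\qquad p\int u^-\to\kappa(q-L^*+\delta)<q .$$
So (5) holds and $u<0$ on $B$. By Theorem 1, the limiting excess error is at least $t(p-q)-\delta$. □

## 5 Variations and extensions

### 5.1 Tuning the bandwidth

In practice $\sigma$ is cross-validated and need not tend to zero. For balanced classes, even an oracle choice leaves the worst case unchanged.

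*Theorem 5:* Let $1\le m<d$, $p=1/2$, $\gamma_n=1$, $\kappa>1$, $0\le L^*<t/2$ and $\epsilon>0$. There is a distribution satisfying (M), with Bayes error $L^*$, such that almost surely, for all large $n$,
$$\inf_{\sigma\ge s_n}L_n\ge1-L^*-1/\kappa-\epsilon .$$

The proof is in Appendix D. Some lower limit on $\sigma$ is needed. For a fixed sample of distinct points, the weights become uniform as $\sigma\to0$, and the classifier becomes the nearest neighbor rule.

### 5.2 Regularization by codimension

Let $\widehat c$ be the integer nearest to
$$\log_\theta\frac{\sum_{i\ne j}k_\tau(X_i-X_j)}{\sum_{i\ne j}k_\rho(X_i-X_j)} .$$
This uses only kernel values that already occur in (1).

*Theorem 6:* (a) For given $m<d$, the classifier is consistent for all distributions satisfying (M) if and only if $\eta=\theta^{d-m}$.

(b) For every $m$, almost surely $\widehat c=d-m$ for large $n$, and the choice $\eta=\theta^{\widehat c}$ gives $L_n\to L^*$.

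(c) Suppose also that $\lambda=0$, that $M$ is smooth and compact with $m\ge1$, and that $D$ is Hölder with exponent $\beta\in(0,1]$. With $\eta=\theta^{\widehat c}$ and $\sigma=n^{-1/(2\beta+m)}$,
$$L_n-L^*=O_P\big(n^{-\beta/(2\beta+m)}(\log n)^{d/2}\big).$$

The exponent in (c) is the minimax one for $\beta$-Hölder problems in $\mathbb R^m$ without a margin assumption [16].

*Proof:* For (a), Theorem 2 covers $\kappa=1$ and Theorem 4 covers $\kappa>1$. For $\kappa<1$, take $M$ compact, $f_\pm>0$ and $\gamma<1$. Then $u=\kappa D+(1-\kappa)(1-\gamma)/\mathrm{vol}(M)$ satisfies (4) and (5). Any region where $D$ is negative but close enough to zero is misclassified.

For (b), Lemma 1 gives $n^{-2}\sum_{i\ne j}\phi_s(X_i-X_j)\to\int(pf_++qf_-)^2$ for both $s=\tau$ and $s=\rho$. The ratio defining $\widehat c$ therefore tends to $\theta^{d-m}$, and Theorem 2 applies with $t=0$. Part (c) is proved in Appendix E. □

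## 6 Conclusion

In the large-sample limit, the L₂ kernel classifier is governed by the codimension of the data. For $\lambda=0$, the interval $[1,2^{d/2}]$ searched in [1] is exactly the range spanned by the correct values $2^{(d-m)/2}$, and the correct value can be read from the kernel matrices.

Our results concern a fixed $d$ and a single intrinsic dimension, and we have not tested how much of the benchmark behavior in [1] they explain. Mixtures of dimensions remain open. So does the label on $\{u=0\}$ for unbalanced classes when a core reaches the edge of its class's support, although (6) holds there.

## Appendix A: Proof of Lemma 1

Near the points of a compact subset, $M$ is a graph over its tangent space with uniformly small slope. This gives the volume bound. It also shows that $\mathrm{vol}(M\cap B(x,r))$ is asymptotic to the volume of the Euclidean $m$-ball as $r\to0$, uniformly on that subset. Since $\phi_s$ is a mixture of indicators of centered balls, (i) follows.

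Balls form a VC class. The relative deviation inequalities [17, Thm. 5.1] and the Borel–Cantelli lemma give, almost surely, for large $n$ and all balls $B$,
$$|P_{n,\pm}(B)-P_\pm(B)|\le C\sqrt{P_\pm(B)\log n/n}+C\log n/n .$$
Mixing over radii bounds $|\phi_s*(P_{n,\pm}-P_\pm)|$ by $C(\sqrt\epsilon+\epsilon)$, where $\epsilon=\log n/(ns^m)$. This proves (ii).

Work on the event where (ii) holds, $N_+/n\to p$, and $P_{n,\pm}\to P_\pm$ weakly. The function $\psi=v_\pm/f_\pm$, extended by zero, is uniformly continuous on $S$, and $\mu^0_\pm=(1+o(1))\psi P_{n,\pm}$. Since $\phi_\rho*P_{n,\pm}$ is bounded,
$$\phi_\rho*(\psi P_{n,\pm})=\psi\cdot(\phi_\rho*P_{n,\pm})+o(1)=v_\pm+o(1)$$
uniformly on $S$. This proves (iii). □

Appendices B and C are deterministic on this event.

## Appendix B: Proof of Theorem 1

*The limiting problem.* Put $J(v)=\frac12\|v\|_2^2-\kappa\int Dv$ and $r=\kappa D-u$. By (4),
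$$r\le a\text{ on }S_+,\quad r=a\text{ where }u>0,\qquad r\ge b\text{ on }S_-,\quad r=b\text{ where }u<0.\tag{7}$$
Let $v\in L^2(M)$ be a difference of positive measures on $S_+$ and $S_-$ with masses $1$ and $\gamma$. Then $v^\pm$ vanish off $S_\pm$ and have integrals $1-z'$ and $\gamma-z'$ for some $z'\ge0$. By (5) and (7),
$$\int rv\le a-\gamma b-z'(a-b)\le a-\gamma b=\int ru .$$
Therefore
$$J(v)\ge J(u)+\tfrac12\|v-u\|_2^2.\tag{8}$$

The function $u$ is itself such a difference. If $L^*=0$, then $\kappa\ge1$ gives $b_0\le0\le a_0$. This forces $z=0$, since $z>0$ requires $a_0<a=b<b_0$. If $L^*>0$, add to both $u^+$ and $u^-$ the same bounded nonnegative function on $O_+\cap O_-$ with integral $z$. In particular, (8) shows that $u$ is unique.

*Upper bound.* Approximate the two parts just described in $L^2$ by functions $v_\pm$ as in Lemma 1(iii). By (3), the associated weights have $J_n\to J(v_+-v_-)$. Hence $\limsup\min J_n\le J(u)$.

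*Lower bound.* Take any subsequence along which $\widehat\mu_\pm$ converge weakly, and let $v$ be the limit of $\widehat\mu$. By (3) and the upper bound, $\|\widehat\mu\|$ is bounded. For $\psi\in C_c(M)$, Lemma 1(i) and the Cauchy–Schwarz inequality give
$$\Big|\int\psi\,dv\Big|=\lim\Big|\int\phi_\rho*\psi\,d\widehat\mu\Big|\le\|\psi\|_2\liminf\|\widehat\mu\| .$$
So $v\in L^2(M)$ and $\|v\|_2\le\liminf\|\widehat\mu\|$. Now (3) gives $J(v)\le J(u)$, and (8) gives $v=u$. It follows that $\widehat\mu\to u$ weakly and $\|\widehat\mu\|\to\|u\|_2$. Expanding the square yields
$$\|\widehat\mu-\psi\|\to\|u-\psi\|_2\qquad(\psi\in C_c(M)).\tag{9}$$

*Passing from $\rho$ to $\sigma$.* We claim that for each $\delta>0$ there is $C_\delta$, independent of $\sigma$, with
$$\int_S|\phi_\sigma*\nu|\le C_\delta\|\nu\|+C\delta\,|\nu|(\mathbb R^d).\tag{10}$$
The translates of a fixed Gaussian span a dense subspace of $\{g:(1+|x|)^{d+1}g\in C_0(\mathbb R^d)\}$ in the weighted supremum norm. Indeed, an annihilating functional is a tempered measure whose convolution with the Gaussian vanishes, so its Fourier transform vanishes.

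As $\rho/\sigma$ is fixed, rescaling gives finitely many $c_j,y_j$, independent of $\sigma$, with
$$\Big|\phi_\sigma(x)-\sum_jc_j\phi_\rho(x-\sigma y_j)\Big|\le\delta\sigma^{-m}(1+|x|/\sigma)^{-d-1}.$$
By the volume bound, the remainder contributes the last term of (10). Each integral $\int_S|\phi_\rho*\nu(\cdot-\sigma y_j)|$ is the inner product of $\nu$ with a translate of a function bounded in modulus by $1_S$. It is thus at most $\|\nu\|\,\|1_S\|\le C\|\nu\|$, which proves (10).

Apply (10) to $\nu=\widehat\mu-\psi$, and use (9) and Lemma 1(i). Letting $\psi\to u$ in $L^1\cap L^2$ and then $\delta\to0$ gives $\phi_\sigma*\widehat\mu\to u$ in $L^1(S)$. This is the last assertion. □

## Appendix C: Proof of Theorem 3

We need a local form of positive definiteness. Let $K(x)=e^{-|x|^2/2}$ and $\ell\ge1$. With $\zeta$ ranging over $\{\pm e_1/\ell,\dots,\pm e_d/\ell\}$, put
$$w(x)=\Big(\sum_\zeta e^{2\zeta\cdot x}\Big)^{-1}.$$

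*Lemma 2:* For every finitely supported signed measure $\nu$,
$$c\,|K*\nu(0)|^2\le\int w\,(K*\nu)\,d\nu+Ce^{-\ell^2/2}\Big(\int\sqrt w\,d|\nu|\Big)^2,$$
where $c$ and $C$ depend only on $d$.

*Proof:* Put $\nu_\zeta=e^{\zeta\cdot x}w\,\nu$. Then $|\nu_\zeta|\le\sqrt w\,|\nu|$ and $\nu=\sum_\zeta e^{\zeta\cdot x}\nu_\zeta$. For a standard normal vector $\xi$ we have $K(x)e^{-\zeta\cdot x}=e^{1/(2\ell^2)}\mathbf Ee^{i\xi\cdot(x+\zeta)}$. Writing $\mathcal F$ for the Fourier transform,
$$\int w\,(K*\nu)\,d\nu=\sum_\zeta\iint K(x-y)e^{-\zeta\cdot(x-y)}d\nu_\zeta(x)\,d\nu_\zeta(y)=e^{1/(2\ell^2)}\sum_\zeta\mathbf E\big[\cos(\zeta\cdot\xi)\,|\mathcal F\nu_\zeta(\xi)|^2\big].$$
The cosine is at least $1/2$ unless $|\zeta\cdot\xi|>1$, an event of probability at most $2e^{-\ell^2/2}$. On that event use $|\mathcal F\nu_\zeta|\le\int\sqrt w\,d|\nu|$. Finally,
$$K*\nu(0)=e^{1/(2\ell^2)}\sum_\zeta K*\nu_\zeta(\zeta),\qquad |K*\nu_\zeta(\zeta)|^2\le\mathbf E|\mathcal F\nu_\zeta(\xi)|^2 .\qquad\square$$

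*Step 1: the multipliers.* Since $b<a$, we have $z=0$. Since $U_\pm\subset O_\pm$, we have $u^\pm\in C_c(O_\pm)$, and $r$ is continuous on $S$. Apply Lemma 1(iii) with $v_\pm=u^\pm$, and set
$$\nu=\widehat\mu-\mu^0,\qquad G=\phi_\rho*\nu .$$
Expanding the square and using Theorem 1 gives $\|\nu\|\to0$.

Let $H_i=\kappa h_i-\phi_\rho*\widehat\mu(X_i)$. The optimality conditions for (2) are
$$H_i\le a_n\ (i\in I_+),\qquad H_i\ge b_n\ (i\in I_-),\qquad\text{with equality if }\widehat\alpha_i>0,\tag{11}$$
for some $a_n,b_n$. Uniformly in $i$, we have $H_i=r(X_i)-G(X_i)+o(1)$. The integrals of $G$ against $\mu_\pm^0$ and $\widehat\mu$ tend to zero by the Cauchy–Schwarz inequality.

Averaging (11) against $\mu^0_\pm$ gives $a_n\ge a-o(1)$ and $b_n\le b+o(1)$. Summing it with weights $\widehat\alpha_iY_i$ gives $a_n-\gamma_nb_n\to\int ru=a-\gamma b$. Hence $a_n\to a$ and $b_n\to b$. For some $\epsilon_n\to0$ it follows that
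$$|G+a-r|\le\epsilon_n\text{ on }\operatorname{supp}\widehat\mu_+,\qquad|G+b-r|\le\epsilon_n\text{ on }\operatorname{supp}\widehat\mu_-,\qquad\pm G\ge-\epsilon_n\text{ on }\operatorname{supp}\mu^0_\pm.\tag{12}$$

*Step 2: a local inequality.* Extend $r$ to a bounded, uniformly continuous function on $\mathbb R^d$. Then measure lengths in units of $\rho$ and multiply all measures by $(2\pi\rho^2)^{-m/2}$, so that $G=K*\nu$. Put
$$\Lambda=\widehat\mu_++\widehat\mu_-+\mu^0_++\mu^0_-,\qquad w_y=w(\cdot-y),\qquad W=W(\ell)=\sup_y\int w_y\,d\Lambda .$$
The weight $w$ is nondecreasing in $\ell$ and comparable to $e^{-2|x|_\infty/\ell}$. Thus $W$ is nondecreasing, $K*w$ is comparable to $w$, and $\int_{\mathbb R^d}w\,dx\le C\ell^d$. Tiling by cubes of side $\ell$ gives $\int\sqrt{w_y}\,d\Lambda\le CW$.

By (12),
$$\int w_yG\,d\nu\le-\int w_y(a-r)\,d\widehat\mu_+-\int w_y(r-b)\,d\widehat\mu_-+\epsilon_nW .$$
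Both integrands on the right are nonnegative by (7). Restrict to $1\le\ell\le\rho^{-1/2}$. In the original units $w$ then has width at most $\sqrt\rho$, so $\sqrt{w_y(x)}\,|r(x)-r(y)|\to0$ uniformly in $x,y,\ell$. After enlarging $\epsilon_n$, Lemma 2 gives, for every $y$,
$$c\,G(y)^2+(a-r(y))^+\!\int w_y\,d\widehat\mu_++(r(y)-b)^+\!\int w_y\,d\widehat\mu_-\le C\delta W,$$
where $\delta=\epsilon_n+e^{-\ell^2/2}W$. One of the two coefficients is at least $(a-b)/2$. Therefore
$$\|G\|_\infty^2\le C\delta W,\qquad\min_\pm\int w_y\,d\widehat\mu_\pm\le C\delta W.\tag{13}$$

*Step 3: induction on the scale.* For a positive measure $\mu'$, the quantity $\int w_y\,d\mu'$ is comparable to $\int_{\mathbb R^d}w_y\,(K*\mu')\,dx$. By Lemma 1, $K*\mu^0_\pm\le C$ on $\mathbb R^d$. Hence $|K*\widehat\mu_+-K*\widehat\mu_-|\le\|G\|_\infty+C$, and (13) gives
$$W\le C\delta W+C\ell^d\big(1+\sqrt{\delta W}\big).$$
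So there are constants $\delta_0,C_0$ such that $\delta\le\delta_0$ implies $W\le C_0\ell^{2d}$.

At $\ell=\lfloor\rho^{-1/2}\rfloor$, the trivial bound $W\le C\rho^{-m}$ gives $\delta\le\delta_0$ for large $n$. If $W(\ell+1)\le C_0(\ell+1)^{2d}$, then at scale $\ell$
$$\delta\le\epsilon_n+C_0(\ell+1)^{2d}e^{-\ell^2/2}\le\delta_0,$$
provided $\ell$ is at least a constant $\ell_0$. Downward induction gives $W(\ell)\le C_0\ell^{2d}$ for all integers $\ell\in[\ell_0,\rho^{-1/2}]$.

By (13), $\limsup_n\|G\|_\infty^2\le C\ell^{4d}e^{-\ell^2/2}$ for each fixed $\ell\ge\ell_0$. Hence $\|G\|_\infty\to0$.

*Step 4: the labels.* Return to the original units. By (12), $r\to a$ uniformly on $\operatorname{supp}\widehat\mu_+$. Since $\{x\in S_+:r(x)=a\}=U_+$, compactness gives the first assertion for $I_+$. The same argument applies to $I_-$.

Suppose $\mathrm{dist}(x,\{u>0\})<r_1<r_2<\mathrm{dist}(x,U_-)$. For large $n$, weak convergence gives $\widehat\mu_+(B(x,r_1))\ge c$, while $\widehat\mu_-(B(x,r_2))=0$. So
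$$(2\pi\sigma^2)^{d/2}\widehat D(x)\ge ce^{-r_1^2/2\sigma^2}-\gamma_ne^{-r_2^2/2\sigma^2}>0$$
eventually. The other sign is symmetric. □

## Appendix D: Proof of Theorem 5

*The distribution.* Choose $\omega$ with $1/\kappa<\omega<\min(1/\kappa+\epsilon,\,1-2L^*)$, and $\delta\in(0,1)$ with $\kappa\omega(1-\delta)^{m+2}>1$. Let $E=\mathbb R^m\times\{0\}$ and $e=e_d$. Let $g_R$ be the probability density on $E$ proportional to $(1-|x|/R)^+$. For a small $R<1/4$, the positive class is the following mixture.

| Component | Mass | Shape | Center |
|---|---|---|---|
| 1 | $\omega(1-\delta)$ | $g_{\delta R}$ | $e$ |
| 2 | $\omega\delta$ | $g_R$ | $e$ |
| 3 | $1-\omega-2L^*$ | $g_1$ | $-2Re$ |
| 4 | $2L^*$ | $g_1$ | $0$ |

The negative class is its reflection in $e^\perp$. Then (M) holds on a union of five parallel planes, and the Bayes error is $L^*$.

Let $A_\pm$ be the discs of radius $R$ about $\pm e$, parallel to $E$. For $x$ in positive component 3, the squared distance to any point of $A_+$ exceeds that to any point of $A_-$ by at least $4R-R^2>0$. So if $\widehat\mu_\pm$ are supported on $A_\pm$, component 3 of each class is misclassified for every $\sigma$. Component 4 contributes a further $L^*$, which gives $L_n\ge1-\omega-L^*$.

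It remains to prove this support property. Let $\widehat\mu$ minimize (2) among weights supported on $A_\pm$, define $H_i$ as in (11), and put $a_n=\max_{X_i\in A_+}H_i$. We show that $H_i\le a_n$ at all other positive points. With the symmetric statement, this verifies (11) for the full QP, whose solution is unique because the points are distinct. All $o(1)$ terms below are uniform in $\sigma$, and $C$ does not depend on $R$ or $\sigma_0$.

*Bandwidths $s_n\le\sigma\le\sigma_0$.* For all $s$ we have $\phi_s*g_1\le C$, and $\phi_s(x)\le C$ when $|x|\ge1/2$. By Lemma 1(ii), $H_i\le C+o(1)$ on components 3 and 4. On $A_+$,
$$H_i\ge\kappa\omega(1-\delta)\,(\phi_\tau*g_{\delta R})(X_i-e)-\phi_\rho*\widehat\mu_+(X_i)-C-o(1).\tag{14}$$

Put $\Gamma_s=\phi_s*g_R(0)$. As both factors are radially nonincreasing, $\Gamma_s$ is the maximum of $\phi_s*g_R$ and is nonincreasing in $s$. For $y\in E$ with $|y|\le\delta R$, we have $g_R(x+y)\ge(1-\delta)g_R(x/(1-\delta))$. Hence $\phi_s*g_R(y)\ge(1-\delta)^{m+1}\Gamma_s$.

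Average (14) over the points drawn from component 2, and apply Lemma 1(ii) to that subsample. This gives
$$a_n\ge\big[\kappa\omega(1-\delta)^{m+2}-1\big]\Gamma_\tau-C-o(1).$$
If $R\le\sigma_0$, then $\Gamma_\tau\ge c\sigma_0^{-m}$. A small fixed $\sigma_0$ therefore settles this range.

*Bandwidths $\sigma\ge\sigma_0$.* Since $\gamma_n=1$, subtracting a constant from either kernel does not change $H_i$. The functions $\sigma^{m+2}(\phi_s-\phi_s(0))$, for $s\in\{\tau,\rho\}$, are bounded and Lipschitz on $\{|x|\le4\}$, uniformly in $\sigma$.

Replace the empirical distributions by their weak limits, collapse $A_\pm$ to $\pm e$, and move both copies of component 3 into $E$. No mass moves by more than $2R$, so
$$\sigma^{m+2}|H_i-H^0(X_i)|\le CR+o(1),\qquad H^0=(\kappa\omega\phi_\tau-\phi_\rho)*(\delta_e-\delta_{-e}).$$
The function $H^0$ vanishes on $E$. Since $\Delta_s=\phi_s(0)-\phi_s(2e)$ decreases in $s$,
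$$\sigma^{m+2}H^0(e)\ge(\kappa\omega-1)\sigma^{m+2}\Delta_\tau\ge c(\sigma_0)>0 .$$
Thus $\sigma^{m+2}a_n\ge c(\sigma_0)-CR-o(1)$, while $\sigma^{m+2}H_i\le CR+o(1)$ on components 3 and 4. Taking $R$ small completes the proof. □

## Appendix E: Proof of Theorem 6(c)

By part (b) we may take $\kappa=1$. Here $\tau=\sigma$ and $\rho=\sqrt2\sigma$. Put
$$\epsilon=\sigma^\beta=(n\sigma^m)^{-1/2},\quad l=(\log n)^{d/4},\quad D_n=P_{n,+}-\gamma_nP_{n,-},\quad\nu=\widehat\mu-D_n,\quad F=\phi_\sigma*\nu .$$
The uniform weights are feasible and $|\nu|(\mathbb R^d)\le C$. First-order optimality gives
$$\|\nu\|^2\le\int(\phi_\sigma-\phi_\rho)*D_n\,d\nu+O(\epsilon^2).\tag{15}$$

*Restriction to $M$.* Gaussian convolution gives $\|F\|_{L^2(\mathbb R^d)}^2=(\pi\sigma^2)^{(d-m)/2}\|\nu\|^2$. Fix an even Schwartz function $\Psi_1$ whose Fourier transform is one on the unit ball. Let $\Psi=\Omega^d\Psi_1(\Omega\,\cdot)$ with $\Omega=C_1\sqrt{\log n}/\sigma$. For $C_1$ large, the Gaussian decay of $\mathcal FF$ gives $\|F-\Psi*F\|_\infty\le1/n$.

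The volume bound gives $\sup_y\int_M|\Psi(\cdot-y)|\le C\Omega^{d-m}$. By the Cauchy–Schwarz inequality, $\|\Psi*F\|_2^2\le C\Omega^{d-m}\|F\|^2_{L^2(\mathbb R^d)}$. Hence
$$\|F\|_2\le Cl\|\nu\|+C/n.\tag{16}$$

*Noise.* Let $\xi=D_n-D$. Second moments, together with $\gamma_n-\gamma=O_P(n^{-1/2})$, give $\|\xi\|=O_P(\epsilon)$ and $\|\Psi*\xi\|_{L^2(\mathbb R^d)}=O_P(\Omega^{d/2}n^{-1/2})$. Also $\int F\,d\xi=\int_{\mathbb R^d}F\,(\Psi*\xi)\,dx+O(1/n)$. So $\xi$ contributes at most $O_P(\epsilon l)\|\nu\|+O(1/n)$ to (15).

*Bias.* Writing $M$ as a graph over a tangent space shows that $\phi_s*1_M$ equals $1+O(s^2)$ on $M$ and has gradient $O(1)$ there. Its Hessian is $O(s^{-2})$ everywhere. Thus
$$\phi_s*1_M(x)=1+O\big(s^2+\mathrm{dist}(x,M)^2/s^2\big).$$
Let $Tv$ be the restriction of $\phi_\sigma*v$ to $M$. Then $TD=D+O(\epsilon)$. The midpoint of $x,y\in M$ lies within $C|x-y|^2$ of $M$, and
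$$\phi_\sigma(x-x')\,\phi_\sigma(x'-y)=\phi_\rho(x-y)\,\phi_{\sigma/\sqrt2}\big(x'-\tfrac{x+y}2\big).$$
Integrating over $x'\in M$, and then against $D(y)$, gives $T^2D=\phi_\rho*D+O(\sigma^2)$ on $M$. So $D$ contributes to (15) the amount
$$\int_MF\,(D-TD)+O(\sigma^2)\le C\epsilon\|F\|_2+C\epsilon^2 .$$

Combining these bounds gives $\|\nu\|=O_P(\epsilon l)$, and (16) gives $\|F\|_2=O_P(\epsilon l^2)$. The usual bias and variance bounds give $\|\phi_\sigma*D_n-D\|_2=O_P(\epsilon)$. The result follows from $L_n-L^*\le p\int|\phi_\sigma*\widehat\mu-D|$. □

## References

[1] J. Kim and C. D. Scott, "L₂ kernel classification," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 32, 2010.

[2] D. Kim, *Least Squares Mixture Decomposition Estimation*, doctoral dissertation, Virginia Polytechnic Inst. and State Univ., 1995.

[3] M. Girolami and C. He, "Probability density estimation from optimally condensed data samples," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 25, 2003.

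[4] M. Sugiyama, T. Kanamori, T. Suzuki, M. C. du Plessis, S. Liu, and I. Takeuchi, "Density-difference estimation," *Neural Computation*, vol. 25, 2013.

[5] E. Cruz Cortés and C. Scott, "Consistent kernel density estimation with non-vanishing bandwidth," arXiv:1705.08921, 2017.

[6] B. W. Silverman, *Density Estimation for Statistics and Data Analysis*, Chapman & Hall, 1986.

[7] A. Ozakin and A. Gray, "Submanifold density estimation," *Advances in Neural Information Processing Systems 22*, 2009.

[8] C. Berenfeld and M. Hoffmann, "Density estimation on an unknown submanifold," *Electron. J. Statist.*, vol. 15, 2021.

[9] T. Hamm and I. Steinwart, "Adaptive learning rates for support vector machines working on data with low intrinsic dimension," *Ann. Statist.*, vol. 49, 2021.

[10] R. A. Vandermeulen and C. D. Scott, "Robust kernel density estimation by scaling and projection in Hilbert space," *Advances in Neural Information Processing Systems 27*, 2014.

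[11] R. Vert and J.-P. Vert, "Consistency and convergence rates of one-class SVMs and related algorithms," *J. Machine Learning Res.*, vol. 7, 2006.

[12] T. Cover and P. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inform. Theory*, vol. 13, 1967.

[13] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.*, vol. 34, 1973.

[14] P. Grassberger and I. Procaccia, "Measuring the strangeness of strange attractors," *Physica D*, vol. 9, 1983.

[15] M. Hein and J.-Y. Audibert, "Intrinsic dimensionality estimation of submanifolds in $\mathbb R^d$," *Proc. Int. Conf. Machine Learning*, 2005.

[16] J.-Y. Audibert and A. B. Tsybakov, "Fast learning rates for plug-in classifiers," *Ann. Statist.*, vol. 35, 2007.

[17] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: a survey of some recent advances," *ESAIM: Probab. Statist.*, vol. 9, 2005.
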